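# An elementary convergence proof for Amstutz's semismooth Newton method in topology optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Amstutz introduced a semismooth Newton method for a Poisson control problem with controls valued in $\{0,1\}$. His main theorem states that, for each fixed positive regularization parameter, the method converges locally and superlinearly in $L^2$ to a solution of the regularized optimality equation. We give a short proof of this theorem, based on a formula for the inverse of the Newton operator. It uses no compactness argument, yields explicit constants, and applies on any bounded open set in dimension two or three.

*Keywords:* topology optimization, semismooth Newton method, superlinear convergence, Woodbury identity

*MSC:* 49M15, 49K20, 49Q10

## 1. Introduction

Throughout, $D$ is a nonempty bounded open set in $\mathbb R^d$, $d\in\{2,3\}$, and $E:H_0^1(D)\to H^{-1}(D)$ is the negative Dirichlet Laplacian. Given $y^\dagger\in L^2(D)$ and $\nu\in\mathbb R$, consider the problem

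$$
\text{Minimize}\quad \frac12\int_D (y-y^\dagger)^2\,dx+\nu\int_D u\,dx \tag{1}
$$

under the constraints

$$
Ey=u,\qquad u\in\{0,1\}\ \text{ a.e. in } D. \tag{2}
$$

For planar Lipschitz domains, Amstutz [1] wrote the optimality conditions of (1)-(2) as a nonsmooth equation, regularized it, and solved the result by a semismooth Newton method. The approach was carried over to semilinear problems with a volume constraint in [2]. Other Newton methods for discrete-valued controls and for topology optimization are studied in [4, 9, 13].

The main result of [1] is its Theorem 11, which asserts local superlinear convergence for the regularized equation. Its proof applies the abstract convergence theorem of [7], and most of the work goes into a uniform bound on the inverses of the Newton operators. Injectivity comes from an energy estimate, and surjectivity from the Fredholm alternative. Uniformity is then obtained by extending the solution operator to $L^1(D)$, passing to adjoints, extracting weakly convergent subsequences, and using Anselone's theory of collectively compact operators [3].

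We replace this chain of arguments by a formula. Up to a positive factor, the Newton operator is $I+wS^2$, where $S=E^{-1}$ and $w$ is a function. Near the solution the operator $I+SwS$ is coercive, and

$$
(I+wS^2)^{-1}=I-wS\,(I+SwS)^{-1}S. \tag{3}
$$

Both the existence of the inverse and its uniform bound can be read off from (3). A pointwise estimate of the Newton remainder then finishes the proof. The only results we quote are the Lax-Milgram lemma and the boundedness of $S:L^2(D)\to L^\infty(D)$, which is already used to define the method.

The ingredients have known sources. Formula (3) is a case of the Woodbury identity [6]. Coercive operators of the same form as $I+SwS$ occur in the dual Newton methods of Hinze and Vierling [8] and D. Wachsmuth [12] for strongly convex control problems; see in particular [12, Corollary 5.3 and Remark 5.15]. Those papers treat different iterations, in which the middle factor is bounded and nonnegative, whereas here $w$ may be unbounded and change sign. The lower bound on $w$ that we need was observed in [1], and the treatment of the nonsmooth term follows the usual argument of [7, 11]. Both are proved below. Our contribution is to combine these ideas into a direct proof of Amstutz's theorem. We know of no earlier proof of it that avoids compactness.

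Section 2 defines the regularized equation and the iteration. Section 3 establishes (3). The theorem is proved in Section 4, and Section 5 gives its discrete counterpart.

## 2. Regularized optimality conditions

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, and use $\|\cdot\|$ also for the operator norm on that space. The norm of $L^\infty(D)$ is $\|\cdot\|_\infty$. The measure of a set $B$ is $|B|$, its characteristic function is $\chi_B$, and $[f<0]$ means $\{x\in D: f(x)<0\}$. A function is identified with the operator of multiplication by it.

With $S=E^{-1}$, the gradient of the cost (1) with respect to the control is

$$
g_u=S^2u-Sy^\dagger+\nu. \tag{4}
$$

The optimality equation of [1] is $u|g_u|+\min(0,g_u)=0$. It requires $u=0$ where $g_u>0$ and $u=1$ where $g_u<0$. To regularize it, one fixes $\varepsilon>0$ and replaces the absolute value by

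$$
\Phi(t)=\sqrt{\varepsilon^2+t^2}.
$$

Since $\Phi'(t)=t/\Phi(t)$ and $\Phi''(t)=\varepsilon^2/\Phi(t)^3$, the number $\Phi'(t)$ has the sign of $t$, and

$$
\Phi(t)\ge\max(\varepsilon,|t|),\qquad |\Phi'(t)|\le1,\qquad 0\le\Phi''(t)\le 1/\varepsilon. \tag{5}
$$

The regularized functional and its Newton operator are, as in [1],

$$
F^\varepsilon(u)=u\,\Phi(g_u)+\min(0,g_u), \tag{6}
$$

$$
G^\varepsilon(u)h=\Phi(g_u)\,h+\bigl(u\,\Phi'(g_u)+\chi_{[g_u<0]}\bigr)S^2h. \tag{7}
$$

The iteration to be analyzed is

$$
u_{n+1}=u_n-G^\varepsilon(u_n)^{-1}F^\varepsilon(u_n). \tag{8}
$$

## 3. Preliminary material

### 3.1. The solution operator

The operator $S$ is symmetric on $L^2(D)$, because $\langle Sh,k\rangle=\int_D\nabla Sh\cdot\nabla Sk\,dx$. We use Stampacchia's classical estimate: if $D\subset\mathbb R^d$, $d\ge2$, is bounded and open and $p>d/2$, then $E^{-1}$ is bounded from $L^p(D)$ to $L^\infty(D)$; see [10] or [5, Theorem 8.16]. We may take $p=2$. Since $|D|<\infty$, there is a constant $c>0$ such that

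$$
\|Sh\|_\infty\le c\|h\|\quad\text{and}\quad\|Sh\|\le c\|h\|\qquad\forall h\in L^2(D). \tag{9}
$$

In particular, for every $u\in L^2(D)$ the function $g_u$ is bounded, $F^\varepsilon(u)$ belongs to $L^2(D)$, and $G^\varepsilon(u)$ is a bounded operator on $L^2(D)$.

### 3.2. An inversion formula

The Lax-Milgram lemma states that a bounded operator $A$ on a real Hilbert space satisfying $\langle Ah,h\rangle\ge\alpha\|h\|^2$ for all $h$, with $\alpha>0$, is invertible and $\|A^{-1}\|\le1/\alpha$.

**Lemma 1.** *Let $v,w\in L^2(D)$ satisfy $w\ge-v$ a.e. and $c^2\|v\|\le1/2$. Then $I+wS^2$ is invertible on $L^2(D)$, its inverse is given by (3), and*

$$
\|(I+wS^2)^{-1}\|\le1+2c^2\|w\|.
$$

*Proof.* Put $P=wS$, $A=I+SP$ and $T=I+PS=I+wS^2$. By (9), $\|P\|\le c\|w\|$. The symmetry of $S$ gives

$$
\langle Ah,h\rangle=\|h\|^2+\int_D w\,(Sh)^2\,dx\ \ge\ \|h\|^2-\|v\|\,\|Sh\|\,\|Sh\|_\infty\ \ge\ \tfrac12\|h\|^2 .
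$$

Hence $A$ is invertible and $\|A^{-1}\|\le2$. Since $TP=PA$ and $ST=AS$, both $T(I-PA^{-1}S)$ and $(I-PA^{-1}S)T$ equal $T-PS=I$. This proves (3), and $\|T^{-1}\|\le1+2\|P\|\|S\|\le1+2c^2\|w\|$. □

## 4. Analysis of the method in function spaces

For $d=2$ and $D$ Lipschitz, the next statement is [1, Theorem 11].

**Theorem 2.** *Let $D\subset\mathbb R^d$, $d\in\{2,3\}$, be bounded and open, let $\varepsilon>0$, and let $u^\varepsilon\in L^2(D)$ be a zero of $F^\varepsilon$. There is $r>0$ such that, for every $u_0\in L^2(D)$ with $\|u_0-u^\varepsilon\|\le r$, the sequence (8) is well defined and tends to $u^\varepsilon$ superlinearly in $L^2(D)$.*

*Proof.* Write $\bar u=u^\varepsilon$ and $\bar g=g_{\bar u}$. The equation $F^\varepsilon(\bar u)=0$ reads $\bar u=\max(0,-\bar g)/\Phi(\bar g)$, so $0\le\bar u\le1$ by (5). Consider any $u=\bar u+e$ with $\|e\|\le\varepsilon/(2c^2)$, and write $g=g_u$.

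1\. *The inverse.* By (7), $G^\varepsilon(u)=\Phi(g)(I+wS^2)$ with

$$
w=\frac{\bigl(\bar u\,\Phi'(g)+\chi_{[g<0]}\bigr)+e\,\Phi'(g)}{\Phi(g)} .
$$

The product $\bar u\,\Phi'(g)$ lies in $[0,1]$ where $g\ge0$, and in $[-1,0]$ where $g<0$. The sum in parentheses therefore lies in $[0,1]$, and (5) gives

$$
-|e|/\varepsilon\le w\le(1+|e|)/\varepsilon .
$$

Lemma 1 applies with $v=|e|/\varepsilon$. Thus $G^\varepsilon(u)$ is invertible, and

$$
\|G^\varepsilon(u)^{-1}\|\le\frac{1+2c^2\|w\|}{\varepsilon}\le M:=\frac2\varepsilon+\frac{2c^2|D|^{1/2}}{\varepsilon^2}. \tag{10}
$$

2\. *The remainder.* Set $R=G^\varepsilon(u)e-F^\varepsilon(u)$ and $\delta=S^2e=g-\bar g$. From (6), (7) and $\min(0,g)=g\chi_{[g<0]}$ we get

$$
R=-\bar u\,\Phi(g)+u\,\Phi'(g)\,\delta-\bar g\,\chi_{[g<0]} .
$$

Adding $0=F^\varepsilon(\bar u)=\bar u\,\Phi(\bar g)+\bar g\,\chi_{[\bar g<0]}$ yields

$$
R=\bar u\,\bigl(\Phi(\bar g)-\Phi(g)+\Phi'(g)\delta\bigr)+e\,\Phi'(g)\,\delta+\bar g\,\bigl(\chi_{[\bar g<0]}-\chi_{[g<0]}\bigr).
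$$

By Taylor's formula and (5), the first term is at most $\delta^2/(2\varepsilon)$ in absolute value. The third term vanishes unless $\bar g<0\le g$ or $g<0<\bar g$, and in both cases $0<|\bar g|\le|\delta|$. Hence, almost everywhere,

$$
|R|\le|\delta|\Bigl(\frac{|\delta|}{2\varepsilon}+|e|+\chi_{[0<|\bar g|\le|\delta|]}\Bigr).
$$

By (9), both $\|\delta\|_\infty$ and $\|\delta\|$ are at most $c^2\|e\|$. Denoting by $\mu(t)$ the measure of $[0<|\bar g|\le t]$, we obtain

$$
\|R\|\le\omega(\|e\|)\,\|e\|,\qquad \omega(t):=c^2\Bigl(\frac{c^2t}{2\varepsilon}+t+\mu(c^2t)^{1/2}\Bigr). \tag{11}
$$

The function $\omega$ is nondecreasing. It tends to $0$ as $t\downarrow0$, because the sets $[0<|\bar g|\le t]$ have finite measure and decrease to the empty set.

3\. *The iteration.* Choose $r\in(0,\varepsilon/(2c^2)]$ with $M\omega(r)\le1/2$, and put $e_n=u_n-\bar u$. If $\|e_n\|\le r$, then $u_{n+1}$ is defined by step 1, and

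$$
e_{n+1}=G^\varepsilon(u_n)^{-1}\bigl(G^\varepsilon(u_n)e_n-F^\varepsilon(u_n)\bigr).
$$

Now (10) and (11) give

$$
\|e_{n+1}\|\le M\,\omega(\|e_n\|)\,\|e_n\|\le\tfrac12\|e_n\|. \tag{12}
$$

By induction, the whole sequence is defined and $e_n\to0$. The factor $M\omega(\|e_n\|)$ in (12) then tends to zero, which is superlinear convergence. □

**Remark 3.** *Theorem 2 needs no assumption on the set $[\bar g=0]$, which may have positive measure. If one also assumes $\mu(t)=O(t^\gamma)$ as $t\downarrow0$ for some $\gamma>0$, then (12) gives convergence of order at least $1+\min(1,\gamma/2)$. Conditions of this kind are customary in the theory of semismooth Newton methods [11].*

## 5. Finite dimensional version

The proofs of Lemma 1 and Theorem 2 use only that $D$ has finite measure and that $S$ is symmetric and satisfies (9). They therefore apply when $D$ is a set of $N$ points of equal positive mass. This covers the discrete setting of [1, Section 5].

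**Corollary 4.** *Let $E$ be a symmetric invertible real $N\times N$ matrix, $y^\dagger\in\mathbb R^N$, $\nu\in\mathbb R$ and $\varepsilon>0$. Define $F^\varepsilon$ and $G^\varepsilon$ by (4), (6) and (7), with $S=E^{-1}$ and with pointwise operations taken coordinatewise. Then (8) converges locally and quadratically to any zero of $F^\varepsilon$.*

*Proof.* Every matrix satisfies (9) for some $c$, so (12) holds. As $\bar g$ takes finitely many values, $\mu(t)=0$ for small $t$. Thus $\omega(t)=O(t)$. □

For a family of discretizations with bounded total mass in which (9) holds with a common constant, the bound (10) and the radius $\varepsilon/(2c^2)$ on which it is valid are uniform in the mesh. The convergence radius $r$ obtained above may still depend on the mesh through $\mu$.
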